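# Sharp Limits of the Union-of-Subspaces Geometry in Short-and-Sparse Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the landscape of the smoothed "drop quadratic" objective for recovering a length-$p$ kernel from its convolution with a Bernoulli–Gaussian signal of rate $\theta$. Kuo, Zhang, Lau and Wright proved that, on subspaces spanned by at most $4\theta p$ shifts of the kernel, its local minimizers are near signed shifts when $\theta\lessapprox 1/(p\sqrt\mu+\sqrt p)$, where $\mu$ is the shift coherence. They asked for the optimal tradeoff. We determine it for this property, with their regularization parameter, polynomially long signals, polynomially small smoothing, and $\log^2p/p\le\theta\le\theta_0$ for a small constant $\theta_0$. Up to a logarithm, which we also identify, the worst-case threshold is
$$\theta\;\asymp\;\frac1{p\,\mu^{2/3}+p^{7/8}\mu^{1/2}+p^{5/8}\mu^{1/4}}.$$
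A constant factor past the critical coherence, an explicit kernel has exponentially many (in $\theta p$) spurious local minimizers on the union of subspaces. For a uniformly random kernel, the threshold for a spurious minimizer on some subspace is $\theta=p^{-3/7}$ up to logarithms; the earlier guarantee was $p^{-3/4}$. All results concern the objective restricted to these subspaces.

## 1 Introduction

In *short-and-sparse (SaS) deconvolution* one observes $y=a_0*x_0\in\mathbb R^n$, where $a_0\in\mathbb R^p$ is a short motif and $x_0$ is a sparse map of its occurrences. The model is used in microscopy, spike sorting and deblurring. Only a signed shift of $a_0$ can be recovered, so natural objectives have many equivalent minimizers.

Kuo, Zhang, Lau and Wright [KZLW19] showed that this symmetry organizes the landscape. On a subspace spanned by a few shifts of $a_0$, balanced superpositions are unstable, and every local minimizer is close to a single shift. Their theorem needs a tradeoff between the sparsity rate $\theta$ and the coherence $\mu$. They suspected that the tradeoff is suboptimal, and left its optimal form open.

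**Problem 1.1.** For which $(\theta,\mu)$ are all local minimizers on these subspaces close to signed shifts? What is the answer for a generic kernel?

We answer the first question up to constants and the second up to logarithms, under the assumptions of Section 2. In each case we construct spurious minimizers, and show that they cannot appear earlier. The dominant obstruction often comes from shifts *outside* the subspace. Each correlates only weakly with the subspace, but there are about $p$ of them, and together they can stabilize a balanced superposition.

**Organization of this paper.** Section 2 gives the formulation. Section 3 states the results and compares them with earlier work. Section 4 develops the calculus behind them, and Section 5 discusses limitations. The appendices contain the remaining proofs.

## 2 Formulation and Assumptions

### 2.1 The Objective and the Subspaces

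Let $a_0$ be a unit vector supported on $\{0,\dots,p-1\}$; our $p$ is the $p_0$ of [KZLW19]. Let $s_j$ be its shift by $j$, and let $\mu(a_0)=\max_{j\ne0}|\langle s_0,s_j\rangle|$. The variable $a$ lies on the unit sphere $\mathbb S$ of vectors supported on $\{-p+1,\dots,2p-2\}$. With cyclic convolution, the objective of [KZLW19] is
$$\varphi_\rho(a)=\min_x\Big\{\tfrac12\|x\|_2^2-\langle a*x,y\rangle+\tfrac12\|y\|_2^2+\lambda\sum_t\sqrt{x_t^2+\delta^2}\Big\},\qquad\lambda=\frac{0.1}{\sqrt{\theta p}}.$$
For $\tau\subseteq\{-p+1,\dots,p-1\}$ put
$$\mathcal S_\tau=\operatorname{span}\{s_i:i\in\tau\},\qquad k=\lfloor4\theta p\rfloor,\qquad\Sigma_k=\bigcup_{|\tau|\le k}\mathcal S_\tau .$$

**Definition 2.1.** A *subspace minimizer* is a local minimizer of the restriction of $\varphi_\rho$ to $\mathcal S_\tau\cap\mathbb S$, for some $\tau$ with $|\tau|\le k$.

Every local minimizer over $\Sigma_k\cap\mathbb S$ is a subspace minimizer.

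### 2.2 Analysis Setting

The entries of $x_0$ are independent, and $x_{0j}$ is the product of $\omega_j\sim\mathrm{Ber}(\theta)$ and an independent standard Gaussian. We call $j$ *active* if $\omega_j=1$. Throughout, $p$ is sufficiently large and
$$\frac{\log^2p}{p}\le\theta\le\theta_0,\qquad n\ge p^{C_0},\qquad0<\delta\le p^{-C_0},\tag{2.1}$$
where $\theta_0$ is a small and $C_0$ a large numerical constant.

## 3 Main Results: Thresholds and Counterexamples

### 3.1 Worst-Case Kernels

Put $L=\log\big(e/\min\{1,\theta^2p\}\big)$, and define the *critical coherence*
$$\mu_\star=\begin{cases}(\theta p)^{-3/2}L^{-1/2},&\theta\le p^{-1/2},\\ \theta^{-2}p^{-7/4},&p^{-1/2}\le\theta\le p^{-3/8},\\ \theta^{-4}p^{-5/2},&p^{-3/8}\le\theta.\end{cases}$$

**Theorem 3.1 (Optimal sparsity-coherence tradeoff).** There are numerical constants $c_1,C_1,C>0$ such that the following hold under (2.1).

(i) If $\mu(a_0)\le c_1\mu_\star$, then with probability at least $1-1/p$ every subspace minimizer is within distance $C\max\{\mu(a_0),1/p\}$ of a signed shift of $a_0$.

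(ii) There is $t>0$ for which the kernel $a_0\propto(1+t,t,\dots,t)$ has $\mu(a_0)=C_1\mu_\star$ and, with probability at least $1-1/p$, has the following property. For every $\tau\subseteq\{0,\dots,\lfloor p/8\rfloor\}$ with $|\tau|=k$, the subspace $\mathcal S_\tau$ contains a local minimizer $a_\tau$ of $\varphi_\rho$ over $\Sigma_k\cap\mathbb S$ with
$$\max_j|\langle a_\tau,s_j\rangle|\le C/\sqrt k .$$
These $\binom{\lfloor p/8\rfloor+1}{k}$ minimizers are distinct.

**Proof.** See Appendices B and C. ∎

Solving $\mu\asymp\mu_\star$ for $\theta$, and ignoring $L$, gives the formula in the abstract. One family of kernels, a spike on a faint pedestal, is extremal in all three regimes.

### 3.2 Generic Kernels

**Theorem 3.2 (Generic threshold).** Assume (2.1), and let $a_0$ be uniform on the unit sphere of $\mathbb R^p$ and independent of $x_0$. There is a numerical constant $C_2$ such that the following hold with probability $1-o(1)$ as $p\to\infty$.

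(i) If $\theta\le p^{-3/7}\log^{-C_2}p$, every subspace minimizer is within distance $p^{-1/7}$ of a signed shift of $a_0$.

(ii) If $\theta\ge p^{-3/7}\log^{C_2}p$, there is a subspace minimizer $a$, on a span of at most $p^{4/7}$ shifts, with $\max_j|\langle a,s_j\rangle|\le p^{-1/5}$.

**Proof.** See Appendices E and F. ∎

### 3.3 Relationship to the Literature

**SaS deconvolution.** The objective originates in [ZLK+17]. The best earlier guarantee we know for it is [KZLW19, Theorem 3.1], whose tradeoff is restated in [LQK+19]. The table compares admissible rates $\theta$, ignoring logarithms.

| Kernel | Sufficient in [KZLW19] | Threshold |
|---|---|---|
| worst case, $\mu=p^{-1/2}$ | $p^{-3/4}$ | $p^{-2/3}$ |
| worst case, $\mu=p^{-1}$ | $p^{-1/2}$ | $p^{-3/8}$ |
| $\mu\le p^{-5/2}$ | $p^{-1/2}$ | at least a constant |
| generic | $p^{-3/4}$ | $p^{-3/7}$ |

The exponent $2/3$ appears earlier in [ZKW18], in a sufficient condition for a preconditioned $\ell^4$ objective. That condition also involves a condition number, and gives about $p^{-2/3}$ for generic kernels. Constant rates are known in the different, multichannel model with an invertible kernel [QLZ19]. We know of no earlier matching lower bound for the union-of-subspaces geometry.

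**Techniques.** The shift-space viewpoint and the use of curvature toward a leading shift come from [KZLW19]. Conditioning on the Bernoulli support is standard in dictionary learning [SQW17]. Appendix C uses the monotonicity of the generalized power method [JNRS10]. Appendix D combines inequalities from [RV06] and [Pis86] with the second-moment method of detection theory. Related estimates are known for random convolutions [KMR14] and for Toeplitz matrices with independent entries [SV13].

### 3.4 Notations

Unmarked norms are Euclidean or operator norms. The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide numerical constants, and $\tilde O(\cdot)$ also hides a fixed power of $\log p$. None of these depends on $\theta_0,c_1,C_1,C_2$. By (2.1), $k\to\infty$. We write
$$\kappa=1+\theta k,\qquad\bar\theta=\theta+1/k=\kappa/k,$$
and often use $\lambda^2\asymp1/k$.

## 4 Geometry of $\varphi_\rho$ in Shift Space

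### 4.1 Shifts and Correlations

Let $r_j=\langle s_0,s_j\rangle$, $R=(r_{i-j})_{i,j\in\mathbb Z}$ and $\Delta=R-I$. Put $\beta_j=\langle a,s_j\rangle$ and $u_j=\beta_j^2$. These vanish outside $J=\{|j|\le2p\}$. If $a=\sum_{i\in\tau}\alpha_is_i$, then $\beta=R\alpha$ and $\|a\|^2=\alpha^TR\alpha$.

Minimizing over $x$ gives $\varphi_\rho=\frac12\|y\|^2-n\Psi$, where
$$\Psi(a)=\frac1n\sum_t\psi\Big(\sum_j\beta_jx_{0,t+j}\Big),\qquad\psi(z)=\max_x\Big\{zx-\tfrac12x^2-\lambda\sqrt{x^2+\delta^2}\Big\}.$$
So we study local *maximizers* of the convex function $\Psi$. Its unsmoothed population version is
$$F(a)=\tfrac12\,\mathbb E\Big(\Big|\sum_j\beta_jx_{0j}\Big|-\lambda\Big)_+^2=\mathbb E\,h(S),\qquad S=\sum_j\omega_ju_j,$$
where $h(v)=\frac12\mathbb E(\sqrt v|g|-\lambda)_+^2$ and $g\sim\mathcal N(0,1)$.

**Lemma 4.1 (Finite samples).** Let $\varepsilon=p^{-10}$. For every kernel, with probability at least $1-1/p$,
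$$\sup_{\|a\|\le1}\ \|\nabla\Psi(a)-\nabla F(a)\|+\|\nabla^2\Psi(a)-\nabla^2F(a)\|\le\theta\varepsilon .$$

The proof is in Appendix A. We work on this event from now on.

Gaussian integration by parts gives $2h'(v)=q(v):=\mathbb P(\sqrt v|g|>\lambda)$. We have
$$e^{-\lambda^2/v}\lesssim q(v)\le e^{-\lambda^2/2v},\qquad1-q(v)\le\frac\lambda{\sqrt v},\qquad q'(v)=\frac{\lambda\,e^{-\lambda^2/2v}}{\sqrt{2\pi}\,v^{3/2}}.\tag{4.1}$$
In particular $q'\lesssim k$ everywhere, and $q'(v)\asymp\lambda v^{-3/2}$ for $v\gtrsim1/k$.

Define $d_j=\mathbb E[q(S)\mid\omega_j=1]$ and $\bar d=\mathbb E\,q(S)$. If $S_{ij}$ denotes $S$ without its terms $i\ne j$, then
$$0\le d_j-\bar d\lesssim ku_j,\qquad d_i-d_j=(1-\theta)\,\mathbb E\big[q(u_i+S_{ij})-q(u_j+S_{ij})\big].\tag{4.2}$$
Thus the $d_j$ are ordered like the $u_j$. For a direction $v$ with correlations $z_j=\langle v,s_j\rangle$,
$$\langle\nabla F,v\rangle=\theta\sum_jd_j\beta_jz_j,\qquad v^T\nabla^2F\,v=\theta\sum_jd_jz_j^2+2\,\mathbb E\Big[q'(S)\Big(\sum_j\omega_j\beta_jz_j\Big)^2\Big].\tag{4.3}$$

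### 4.2 Curvature toward a Single Shift

Given $a\in\mathcal S_\tau\cap\mathbb S$, translate the indices so that $0\in\tau$ and $u_0=\max_{i\in\tau}u_i$. Define
$$\nu=\sum_jd_ju_j,\qquad f_i=\sum_{j\ne i}r_{i-j}d_j\beta_j,\qquad\Gamma=\frac2\theta\,\mathbb E\Big[q'(S)\Big(\sum_j\omega_j\beta_j(r_j-\beta_0\beta_j)\Big)^2\Big]\ge0 .$$

**Lemma 4.2 (Optimality conditions).** If $a$ is a local maximizer of $\Psi$ on $\mathcal S_\tau\cap\mathbb S$, then
$$(\nu-d_i)\beta_i=f_i+O(\varepsilon)\quad(i\in\tau),\qquad\qquad\Gamma+\sum_jd_jr_j^2\le\nu+O(\varepsilon).$$

**Proof.** The first statement is stationarity along $s_i-\beta_ia$. For the second, take $v=s_0-\beta_0a$, so that $\|v\|^2=1-u_0$ and $z_j=r_j-\beta_0\beta_j$. The second-order condition on the sphere reads
$$\sum_jd_jz_j^2+\Gamma\le\nu(1-u_0)+O(\varepsilon).$$
The first statement at $i=0$ gives $\sum_jd_jz_j^2=\sum_jd_jr_j^2-\nu u_0+O(\varepsilon)$. ∎

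**Lemma 4.3 (Symmetry breaking).** Suppose that
$$u_0\ge\frac1{2k},\qquad\theta\|\beta\|^2\lesssim\bar\theta,\qquad\theta\sum_{j\ne0}|r_j\beta_j|=o(k^{-1/2}).\tag{4.4}$$

(a) If $u_0\le0.9$, then $\Gamma\gtrsim\lambda u_0(u_0+\bar\theta)^{-3/2}$.

(b) If $u_0\ge\bar\theta$ and $u_i\le u_0/2$, then $d_0-d_i\gtrsim\lambda(u_i+\bar\theta)^{-1/2}$.

**Proof.** (a) When $\omega_0=1$, the sum inside $\Gamma$ equals $\beta_0(1-u_0-S')+Y$, where $S'=\sum_{j\ne0}\omega_ju_j$ and $Y=\sum_{j\neq0}\omega_jr_j\beta_j$. By Markov's inequality, with probability at least $1/2$ we have $S'\le C\bar\theta\le0.02$ and $|Y|\le0.02|\beta_0|$. Then the square is $\gtrsim u_0$, and $q'(S)\gtrsim\lambda(u_0+\bar\theta)^{-3/2}$.

(b) Put $x=u_i+\bar\theta$, so that $u_0-u_i\ge x/3$. With probability at least $1/2$, $S_{0i}\lesssim\bar\theta$. On this event, integrate $q'\asymp\lambda x^{-3/2}$ over $u_i+S_{0i}+[x/6,x/3]$ and use (4.2). ∎

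### 4.3 Where the Exponents Come From

This paragraph is only a guide to the proofs. At a balanced superposition of $k$ shifts, Lemma 4.3 gives a symmetry-breaking curvature of order $\kappa^{-3/2}$. Two couplings oppose it. The direct coupling between shifts in $\tau$ has strength up to $\mu k$. The indirect coupling, through the shifts outside $\tau$, has strength up to $\bar d\mu^2pk$, where $\bar d\approx\min\{1,\theta k\}$ below the threshold. Balancing these against $\kappa^{-3/2}$ gives the three regimes of $\mu_\star$.

For a generic kernel the couplings have random signs, and their strength is about $\sqrt{k/p}\asymp\sqrt\theta$. The balance $\sqrt\theta=(\theta^2p)^{-3/2}$ gives $\theta=p^{-3/7}$.

## 5 Discussion

**Geometry and algorithms.** In their range, [KZLW19] also prove that descent stays near $\Sigma_k$, which yields a recovery algorithm. We do not extend that statement, and our spurious minimizers need not be local minimizers on the whole sphere. Their experiments with generic kernels show a transition near $\theta=p^{-1/2}$. Theorem 3.2 shows that, for large $p$ and long signals, spurious minimizers on the subspaces cannot explain a transition at that rate.

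**Scope.** The minimizer in Theorem 3.2(ii) is local in its own subspace. Unlike those in Theorem 3.1(ii), it is not shown to be local in all of $\Sigma_k$. We keep $\lambda$ at the value prescribed in [KZLW19]; other scalings may have other thresholds. We have not optimized the signal length.

## A Finite sample approximation (Proof of Lemma 4.1)

Let $Y_t=(y_{t+j})_{-p<j\le2p-2}$. Its entries have fourth moments at most $3$, and
$$\nabla^2\Psi(a)=\frac1n\sum_t\psi''(\langle a,Y_t\rangle)Y_tY_t^T,\qquad\nabla^2F(a)=\mathbb E\big[\mathbf 1\{|\langle a,Y_0\rangle|>\lambda\}Y_0Y_0^T\big].$$
With $x=\psi'(z)$ we have
$$z=x+\frac{\lambda x}{\sqrt{x^2+\delta^2}},\qquad\psi''(z)=\frac1{1+\lambda\delta^2(x^2+\delta^2)^{-3/2}}.$$

1. (*Fluctuation*) The function $\psi''$ is even, nonnegative, and increases to $1$ with $|z|$. It is therefore an average of indicators $\mathbf 1\{|z|\ge b\}$. The sets $\{Y:|\langle a,Y\rangle|\ge b\}$ form a class of VC dimension $O(p)$. Split the indices $t$ into $O(p)$ classes, within each of which the $Y_t$ are independent. Apply symmetrization, Sauer's lemma and the subgaussian maximal inequality to each class and each matrix entry. This gives
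$$\mathbb E\sup_a\|\nabla^2\Psi(a)-\mathbb E\nabla^2\Psi(a)\|\le p^{O(1)}\sqrt{\log n/n}.$$

2. (*Bias*) If $|z|\ge\lambda+\delta^{1/3}$, then $|x|\ge\delta^{1/3}$. If $|z|\le\lambda-\delta^{1/3}$, then $\delta^2/(x^2+\delta^2)\ge\delta^{1/3}$. In both cases $|\psi''(z)-\mathbf 1\{|z|>\lambda\}|\le\sqrt\delta/\lambda$. The variable $\langle a,Y_0\rangle$ is a mixture of centered Gaussians, so it falls in the remaining set with probability $O(\delta^{1/3}/\lambda)$. By Cauchy–Schwarz, $\|\mathbb E\nabla^2\Psi-\nabla^2F\|\le p^{O(1)}\delta^{1/6}$.

For large $C_0$, Markov's inequality gives the Hessian bound. Both gradients vanish at $0$, so integrating along a segment gives the gradient bound. ∎

## B Below the critical coherence (Proof of Theorem 3.1(i))

Let $\mu=\max\{\mu(a_0),p^{-3}\}$, which is still at most $c_1\mu_\star$. Let $\tilde\mu=\mu+\min\{1,\theta k\}\mu^2p$. The definition of $\mu_\star$ gives
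$$\mu^2k^3L\lesssim c_1^2,\qquad\tilde\mu\,k\,\kappa^{3/2}\lesssim c_1.\tag{B.1}$$
In particular $\mu k=o(1)$. Let $a$ be a subspace minimizer on $\mathcal S_\tau$.

1. (*Shifts outside $\tau$*) Since $\mu k=o(1)$, both $\|\alpha\|$ and $\|\beta_\tau\|$ are $1+o(1)$, and
$$N:=\|\beta_\tau\|_1\asymp\|\alpha\|_1\lesssim\sqrt k.$$
For $j\notin\tau$ we have $|\beta_j|\lesssim\mu N$. Hence $\theta\|\beta\|^2\lesssim\theta+\mu^2k^2\lesssim\bar\theta$, and
$$\theta\sum_{j\ne0}|r_j\beta_j|\lesssim\theta(\mu+\mu^2p)\sqrt k=o(k^{-1/2}).$$
So (4.4) holds.

Fix $j\notin\tau$ and condition on $\omega_j=1$. Except with probability $\theta k+p^{-3}$, no index of $\tau$ is active and $O(k)$ indices of $J$ are active. Then $S\lesssim\mu^2k^2$, and $q(S)\le e^{-L}$ by (4.1) and (B.1). Thus $d_j\lesssim\min\{1,\theta k\}$, which gives $|f_i|\lesssim\tilde\mu N$ for $i\in\tau$.

Lemma 4.2 gives $\nu\ge\Gamma+d_0-O(\varepsilon)$, and therefore
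$$(\Gamma+d_0-d_i)|\beta_i|\lesssim\tilde\mu N\qquad(i\in\tau).\tag{B.2}$$

2. (*One shift dominates*) If $u_0\le0.9$, Lemma 4.3(a) gives $\Gamma|\beta_0|\gtrsim\lambda\kappa^{-3/2}$. By (B.2), $\tilde\mu k\kappa^{3/2}\gtrsim1$, which contradicts (B.1) for small $c_1$.

So $u_0>0.9$, and $u_i\le0.2$ for the other $i\in\tau$. For these $i$, Lemma 4.3(b) gives
$$\frac{\lambda|\beta_i|}{\sqrt{u_i+\bar\theta}}\lesssim\tilde\mu N\lesssim c_1\lambda.$$
Hence $u_i\le\bar\theta$ and $|\beta_i|\lesssim\tilde\mu\sqrt\kappa N$. Summing gives $N\le1+O(c_1)N$, so $N\le2$. Consequently
$$|\beta_i|\lesssim\frac{c_1}{k\kappa}\quad(i\in\tau\setminus\{0\}),\qquad|\beta_j|\lesssim\mu\quad(j\notin\tau).$$

3. (*Accuracy*) Fix $j\ne0$ and condition on $\omega_j=1$. Except with probability $\theta+p^{-3}$, index $0$ is inactive, $O(\theta k+\log p)$ indices of $\tau$ are active, and $O(k)$ indices of $J$ are active. Then
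$$S\lesssim c_1^2k^{-2}\log p\lesssim c_1^2\lambda^2/\log p.$$
So $d_j\le2\theta$ for all $j\ne0$, whereas $d_0\ge3/4$.

It follows that $|f_i|\lesssim\mu+\theta\mu^2p\lesssim\mu$ on $\tau$. By Lemma 4.2, $|\beta_j|\lesssim\mu$ now holds for every $j\ne0$. Using that lemma once more, for $i\in\tau$,
$$\langle\nu a-d_0\beta_0s_0,\,s_i\rangle=\sum_{j\ne0}r_{i-j}d_j\beta_j+O(\varepsilon)=O\big(\theta(\mu+\mu^2p)\big).$$
The vector $\nu a-d_0\beta_0s_0$ lies in $\mathcal S_\tau$, and $\nu\ge1/2$. So $a$ is within $O(\theta\sqrt k(\mu+\mu^2p))$ of $\pm s_0$.

The second term is $\lesssim\mu\cdot\mu k^{3/2}\lesssim\mu$. The first is at most $\mu$ unless $\theta^2k>1$. In that case $\theta\gtrsim p^{-1/3}$, and $\theta\sqrt k\mu_\star\lesssim\theta^{-5/2}p^{-2}\lesssim1/p$. ∎

## C A spike on a pedestal (Proof of Theorem 3.1(ii))

The kernel $a_0\propto(1+t,t,\dots,t)$ has
$$r_j=\frac{t+t^2(p-|j|)}{1+2t+t^2p}\qquad(0<|j|<p).$$
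By continuity, choose $t$ so that $r_1=\mu:=C_1\mu_\star$. Then $r_j$ is nonnegative and nonincreasing in $|j|$, and $r_j\ge\mu/2$ for $|j|\le p/2$. Also $\mu k=o(1)$.

Fix $\tau$ as in the theorem, and consider the nonempty compact set
$$\mathcal K=\{a\in\mathcal S_\tau\cap\mathbb S:\ 0\le\beta_i\le8\beta_j\text{ for all }i,j\in\tau\}.$$
We show that the projected power method maps $\mathcal K$ into its relative interior.

1. (*The cross terms are comparable*) Let $a\in\mathcal K$. For $i\in\tau$ we have $\beta_i\asymp k^{-1/2}$ and $|\alpha_i-\beta_i|\lesssim\mu\sqrt k=o(k^{-1/2})$. So $\alpha_i\asymp k^{-1/2}$, all $\beta_j$ are nonnegative, and $d_i\ge q(u_i)\gtrsim1$ on $\tau$.

Let $M=\sum_jd_j\beta_j$. A single $i\in\tau$ contributes $O(M/k)$ to this sum. On either side of the block $\{0,\dots,\lfloor p/8\rfloor\}$, the sequence $\beta_j$ is nonincreasing away from the block and vanishes after $p-1$ steps. By (4.2), the same holds for $d_j\beta_j$.

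Therefore the block, enlarged by $\lceil p/3\rceil$ on each side, carries at least $M/3$. Its indices are all within $p/2$ of every $i\in\tau$. Thus
$$\mu M/7\le f_i\le\mu M\qquad(i\in\tau).\tag{C.1}$$
Moreover,
$$\mu M\ge\mu\bar d\Big(\sum_jr_j\Big)\Big(\sum_i\alpha_i\Big)\gtrsim\bar d\,(\mu+\mu^2p)\sqrt k.\tag{C.2}$$

2. (*The cross terms dominate*) Let $D=\max_\tau d_i-\min_\tau d_i$. We claim that, for large $C_1$,
$$D\lesssim\kappa^{-3/2},\qquad\bar d\,(\mu+\mu^2p)\,k\gtrsim C_1\kappa^{-3/2}.\tag{C.3}$$

Suppose first that $\theta^2p\ge1$. Some index of $\tau$ is active with probability $\gtrsim1$, so $\bar d\gtrsim1$. The second claim then follows from the definition of $\mu_\star$. By Chernoff's bound, $S_{ij}\gtrsim\theta$ except with probability $e^{-c\theta k}$. So (4.2) gives
$$D\lesssim k^{-1}\lambda\theta^{-3/2}+e^{-c\theta k}\lesssim\kappa^{-3/2}.$$

Suppose now that $\theta^2p<1$. Then $\kappa\le5$, and the first claim is trivial. At least $p/3$ indices have $\beta_j\gtrsim\mu\sqrt k$. With probability at least $1/2$, order $k$ of them are active, and then
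$$\lambda^2/S\lesssim1/(\mu^2k^3)\lesssim L/C_1^2.$$
So $\bar d\gtrsim e^{-L/2}$ for large $C_1$. Since $\mu^2pk\asymp C_1^2e^L/L$, the second claim follows.

3. (*Trapping*) Let $G$ be the orthogonal projection of $\nabla\Psi(a)$ onto $\mathcal S_\tau$. By (4.3), $\langle G,s_i\rangle/\theta=b_i+O(\varepsilon)$ for $i\in\tau$, where $b_i=d_i\beta_i+f_i\gtrsim k^{-1/2}$. For large $C_1$, (C.1)–(C.3) give
$$8\min_\tau b_i-\max_\tau b_i\ \ge\ \frac{\mu M}7-D\max_\tau\beta_i\ \gtrsim\ \kappa^{-3/2}k^{-1/2}\ \gg\ \varepsilon .$$
Hence $a^+=G/\|G\|$ lies in the interior of $\mathcal K$ relative to $\mathcal S_\tau\cap\mathbb S$.

By convexity, $\Psi(a^+)\ge\Psi(a)+\|G\|-\langle G,a\rangle$, which exceeds $\Psi(a)$ unless $a^+=a$. So a maximizer $a_\tau$ of $\Psi$ on $\mathcal K$ is a fixed point, and hence is interior. It is thus a local minimizer of $\varphi_\rho$ on $\mathcal S_\tau\cap\mathbb S$.

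The shifts are linearly independent and all $k$ coefficients of $a_\tau$ are nonzero. So $a_\tau$ belongs to no other subspace of $\Sigma_k$. It is therefore a local minimizer over $\Sigma_k\cap\mathbb S$, and different sets $\tau$ give different points. Its correlations are $O(k^{-1/2})$ on $\tau$ and $O(\mu\sqrt k)=o(k^{-1/2})$ elsewhere. ∎

## D Gram matrices of a generic kernel

Let $P=R^2-\|r\|^2R$. This matrix has zero diagonal, and
$$\|\beta\|^2=\|r\|^2+\alpha^TP\alpha\qquad(a\in\mathcal S_\tau\cap\mathbb S).$$
Put $\ell=\lfloor p^{4/7}\rfloor$, $w=\sqrt{\ell/p}$, and let $P_\ell$ be the block of $P$ on $\{0,\dots,\ell-1\}$.

**Lemma D.1.** There are a numerical constant $K$ and $\sigma=\tilde O(p^{-1/2})$ such that a uniformly random kernel satisfies the following with probability $1-o(1)$.

(a) $\|r\|^2=2+o(1)$, and $\|\Delta_{UU}\|+\|P_{UU}\|\le\sigma\sqrt{|U|}$ for all $U\subseteq J$.

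(b) $\lambda_{\max}(P_\ell)\asymp\|P_\ell\|\asymp w\sqrt{\log p}$.

(c) $\|P_\ell z\|\lesssim w\|z\|$ whenever $z$ has at most $\ell/\log^Kp$ nonzero entries.

We use two published inequalities.

* [Pis86] Let $g,g'$ be independent standard Gaussian vectors, let $X$ be a polynomial map into a normed space, and let $m\ge1$. Then $\mathbb E\|X(g)-\mathbb EX\|^m\le(\pi/2)^m\,\mathbb E\|DX(g)[g']\|^m$. For scalar $X$ this gives $\|X-\mathbb EX\|_{L^m}\lesssim\sqrt m\,\big\|\|\nabla X\|\big\|_{L^m}$.
* [RV06, Lemma 3.5] Let $x_1,\dots,x_N\in\mathbb C^N$ have entries of modulus at most $1$, and let $\epsilon_l$ be independent random signs. Writing $x^U$ for restriction to $U$,
$$\mathbb E\max_{|U|\le m}\Big\|\sum_l\epsilon_lx_l^U(x_l^U)^*\Big\|\lesssim\sqrt m\,\log^2N\,\max_{|U|\le m}\Big\|\sum_lx_l^U(x_l^U)^*\Big\|^{1/2}.$$

By contraction, the second bound also holds for Gaussian multipliers, with an extra factor $\sqrt{\log N}$.

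**Proof.** Write $a_0=g/\|g\|$ with $g\sim\mathcal N(0,I_p)$, and let $A(\xi)=p^{-1/2}\sum_jg_je^{ij\xi}$. Integrals use normalized measure on the circle. Let $T(\Xi)$ be the Toeplitz matrix with $z^*T(\Xi)z=\int\Xi|\hat z|^2$. The moment norms of $\|A\|_\infty$ of order $O(\log p)$ are $O(\sqrt{\log p})$, by a union bound on a grid.

1. (*A sparse deviation bound*) Let $\Xi$ be a real trigonometric polynomial of degree at most $2p$ whose coefficients are polynomials in $g$. Suppose $\|D\Xi(g)[v]\|_{L^2}\le\mathcal L(g)\|v\|$ for all $v$. We claim that
$$\mathbb E\max_{U\subseteq J,\ |U|\le m}\|T(\Xi-\mathbb E\Xi)_{UU}\|\lesssim\sqrt m\,\log^3p\ \,\mathbb E\mathcal L(g).\tag{D.1}$$
By Pisier's inequality, it suffices to treat $D\Xi(g)[g']$ in place of $\Xi-\mathbb E\Xi$. Each integral involved equals an average over $N=8p$ equally spaced points. Given $g$, the values of $D\Xi(g)[g']$ at these points form a Gaussian vector with covariance at most $N\mathcal L(g)^2I$. By Jensen's inequality, replacing them by independent Gaussians of variance $N\mathcal L(g)^2$ can only increase the expected norm. The Rudelson–Vershynin bound for the rows of the Fourier matrix now gives (D.1).

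2. (*Proof of (a)*) For $\Xi=|A|^2$ and $\Xi=|A|^4$, we may take $\mathcal L\lesssim(1+\|A\|_\infty^3)/\sqrt p$. Wick's formula shows that $\mathbb E\,T(|A|^2)=I$, and that the entries of $\mathbb E\,T(|A|^4)-2I$ lie in $[0,1/p]$.

Apply (D.1) and Markov's inequality for dyadic $m$. With probability $1-o(1)$, all $U\times U$ blocks of $T(|A|^2)-I$ and $T(|A|^4)-2I$ have norm $\tilde O(\sqrt{|U|/p})$. Taking $|U|=1$ gives $\|g\|^2/p=1+\tilde O(p^{-1/2})$ and $\|r\|^2=2+\tilde O(p^{-1/2})$.

Since $R=(p/\|g\|^2)\,T(|A|^2)$, this proves (a). It also shows that $P_\ell$ is within $\tilde O(p^{-1/2})=o(w)$ of the corresponding block $T_\ell$ of $T(\Xi)$, where from now on
$$\Xi=|A|^4-2|A|^2.$$

3. (*Upper bound in (b), and (c)*) Let $\mathcal D$ be the Dirichlet kernel of degree $\ell-1$, and let $\Theta=\mathcal D*\Xi$. Then $T_\ell$ is also a block of $T(\Theta)$. For fixed $\xi$ we have $|\mathbb E\Theta(\xi)|\le2\ell/p$ and
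$$\|\nabla_g\Theta(\xi)\|^2\lesssim Y/p,\qquad Y=\int\mathcal D(\xi-\xi')^2\big(1+|A(\xi')|^6\big)\,d\xi'.$$
Here $\mathbb EY\lesssim\ell$ and $\|\nabla Y\|^2\lesssim\ell^3\|A\|_\infty^{10}/p$. So Pisier's inequality gives $\|Y\|_{L^m}\lesssim\ell$ for $2\le m\le\log p$. A second application gives $\|\Theta(\xi)\|_{L^m}\lesssim w\sqrt m$.

The supremum of $|\Theta|$ is comparable to its maximum on a grid of $O(\ell)$ points. Hence $\|\Theta\|_\infty$ has $L^{\log p}$ norm $O(w\sqrt{\log p})$. This proves the upper bound in (b).

Next, $\|T_\ell z\|^2\le\int\Theta^2|\hat z|^2$, and $\mathbb E\Theta(\xi)^2\lesssim w^2$. Apply (D.1) to $\Theta^2$, for which $\mathbb E\mathcal L=\tilde O(w/\sqrt p)$. The expected maximal deviation over $m$-sparse unit vectors is $\tilde O(w^2\sqrt{m/\ell})$. This proves (c) for large $K$.

4. (*Lower bound in (b)*) Choose $\lfloor\ell/10\rfloor$ disjoint intervals $I_b\subset[1,2]$ of length $4/\ell$. Let $\Pi_b$ project $\mathbb R^p$ onto the sines and cosines with frequencies in $I_b\cap\frac{2\pi}p\mathbb Z$. These projections are mutually orthogonal and have rank $O(w^{-2})$. Let
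$$\mathbb Q_b=\mathcal N(0,I+t\Pi_b),\qquad t=cw\sqrt{\log p}.$$
Under $\mathcal N(0,I)$, their likelihood ratios are independent. Their second moments are $(1-t^2)^{-\operatorname{rank}\Pi_b/2}\le p^{0.1}$ for small $c$. So the average of the $\mathbb Q_b$ is within $o(1)$ of $\mathcal N(0,I)$ in total variation. It suffices to show that $\lambda_{\max}(T_\ell)\gtrsim t$ with probability $1-o(1)$ under each $\mathbb Q_b$, uniformly in $b$.

Under $\mathbb Q_b$, with $e_\xi=(e^{ij\xi})_{0\le j<p}$,
$$V(\xi):=\mathbb E|A(\xi)|^2=1+t\|\Pi_be_\xi\|^2/p\ge1.$$
Within $1/\ell$ of the center of $I_b$, the nearest Fourier frequency alone gives $V\ge1+4t/\pi^2$. By Wick's formula, $\mathbb E\Xi\ge2V^2-2V\ge2(V-1)$ everywhere.

Let $z\in\mathbb C^\ell$ be the unit complex sinusoid for which $|\hat z|^2$ is the Fejér kernel centered at the center of $I_b$. Then $z^*T_\ell z$ has mean $\gtrsim t$. By the Gaussian Poincaré inequality, its variance is $\lesssim p^{-1}\int|\hat z|^4\le w^2$. Chebyshev's inequality completes the proof. ∎

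## E Generic kernels below the threshold (Proof of Theorem 3.2(i))

Assume Lemma D.1(a), and put $\eta=\sigma\sqrt k=\tilde O(\sqrt\theta)$. For large $C_2$,
$$\eta\kappa^{3/2}=o(1),\qquad\eta^2\sqrt{k\kappa}=o(1),\qquad\eta\sqrt\kappa=o(p^{-1/7}).\tag{E.1}$$
Let $a$ be a subspace minimizer on $\mathcal S_\tau$. Then $\|\alpha\|=1+o(1)$ and $\|\beta_\tau-\alpha\|\lesssim\eta$. Also $\|Rz\|\lesssim\|z\|$ for $z$ supported on $\tau$, so $\|\beta\|\lesssim1$. Since $\theta^2k=o(1)$, conditions (4.4) hold.

1. (*Centered optimality conditions*) Put $b_j=(d_j-\bar d)\beta_j$ and $\varrho=\bar d\,P\alpha+\Delta b$. Since $R\beta=P\alpha+\|r\|^2\beta$, Lemma 4.2 yields
$$(\nu'-d_i)\beta_i=\varrho_i+O(\varepsilon),\qquad\nu'\ge\Gamma+d_0-O(\varepsilon),$$
where $\nu'=\nu-\bar d(\|r\|^2-1)$. Therefore
$$(\Gamma+d_0-d_i)|\beta_i|\le|\varrho_i|+O(\varepsilon)\qquad(i\in\tau).\tag{E.2}$$

By Lemma D.1(a), the $k$ largest entries of $\beta_{\tau^c}$ have Euclidean norm $O(\eta)$. So all its other entries are $O(\sigma)$, and for those (4.2) gives $|b_j|\lesssim k|\beta_j|^3$. Hence $\|b_{\tau^c}\|\lesssim\eta$ and $\|b_{\tau^c}\|_1\lesssim\eta\sqrt k$. The entries of $P$ and $\Delta$ are $O(\sigma)$, so
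$$\|\varrho_\tau\|\lesssim\eta,\qquad\|\varrho_\tau\|_\infty\lesssim\sigma\|\beta_\tau\|_1+\eta^2.\tag{E.3}$$

2. (*Approximate sparsity*) Taking Euclidean norms in (E.2) gives $\Gamma\lesssim\eta$. If $u_0\le\bar\theta$, Lemma 4.3(a) gives $\Gamma\gtrsim\kappa^{-3/2}$, which contradicts (E.1). So $u_0>\bar\theta$.

If moreover $u_0\le0.9$, the same lemma gives $\Gamma\gtrsim\lambda/\sqrt{u_0}$. In all cases, then, $1/u_0\lesssim1+\eta^2k$. This bounds, up to a constant, the number of $i\in\tau$ with $u_i>u_0/2$. For the other indices, Lemma 4.3(b) and (E.2) give
$$\sum_{i\in\tau:\ u_i\le u_0/2}\frac{u_i}{u_i+\bar\theta}\lesssim\eta^2k.\tag{E.4}$$
Since $\sum_\tau(u_i+\bar\theta)\lesssim\kappa$, Cauchy–Schwarz gives $\|\beta_\tau\|_1\lesssim(1+\eta\sqrt k)\sqrt\kappa$. By (E.1) and (E.3), $\|\varrho_\tau\|_\infty=o(\lambda)$.

3. (*One shift dominates*) If $u_0\le0.9$, then $\Gamma|\beta_0|\gtrsim\lambda$, which now contradicts (E.2). So $u_0>0.9$, and $u_i\le u_0/2$ for all other $i\in\tau$. For these, (E.2) and Lemma 4.3(b) give $u_i=o(\bar\theta)$. Then (E.4) yields $\sum_{i\in\tau\setminus\{0\}}u_i\lesssim\eta^2\kappa$. Hence $a$ is within $O(\eta\sqrt\kappa)=o(p^{-1/7})$ of $\pm s_0$. ∎

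## F Generic kernels above the threshold (Proof of Theorem 3.2(ii))

On vectors with small entries, the objective is close to the quadratic form of $P$. Two difficulties remain: the top eigenvalue may be nearly degenerate, and a maximizer may develop a few large entries. We resolve both by deleting shifts.

Assume Lemma D.1, and put
$$\Lambda_0=\lambda_{\max}(P_\ell),\quad\bar P=P_\ell/\Lambda_0,\quad\gamma=\frac1{\log p},\quad m_0=\frac\ell{\log^Kp},\quad m_1=\lfloor\gamma^6m_0\rfloor .$$
Then $\|\bar P\|\lesssim1$, and $\|\bar Pz\|\lesssim\sqrt\gamma\|z\|$ for $m_0$-sparse $z$.

### F.1 Opening a spectral gap

**Lemma F.1.** There is $\tau_1\subseteq\{0,\dots,\ell-1\}$ such that the two largest eigenvalues of $\bar P_{\tau_1\tau_1}$ differ by at least $\gamma$, and its top unit eigenvector $v$ satisfies $\|v_U\|^2\le\gamma^5$ whenever $|U|\le m_1$.

**Proof.** For nonempty $\tau$, let $\Lambda(\tau)=\lambda_{\max}(\bar P_{\tau\tau})$. It lies in $[0,1]$, because $\bar P$ has zero diagonal. Sets of size at most $m_0$ have $\Lambda=O(\sqrt\gamma)$.

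1. (*Choice of $\tau_1$*) Let $b=1/(4\log(\ell/m_0))\asymp1/\log\log p$. Let $\tau'$ maximize
$$\Lambda(\tau)-b\log\max\{|\tau|,m_0\}.$$
Comparison with the full index set gives $\Lambda(\tau')\ge3/4$, so $|\tau'|>m_0$.

Starting from $\tau'$, repeatedly delete a set of at most $m_1$ indices whose removal lowers $\Lambda$ by more than $\gamma^6$. The process stops after at most $\gamma^{-6}$ rounds, at a set $\tau_1$. At most $m_0$ indices were deleted. Restricting the top eigenvector of $\tau'$ to $\tau_1$ and using the bound on sparse vectors gives
$$\Lambda(\tau_1)\ge\Lambda(\tau')-O(\sqrt\gamma).$$

2. (*Gap*) Suppose the gap is less than $\gamma$, and let $v,v'$ be the top two orthonormal eigenvectors. At least half of the indices satisfy $v_i^2+v_i'^2\le4/|\tau_1|$. Consider $x=v\cos\phi+v'\sin\phi$ with $\phi$ uniform. Each such index has $|x_i|\le2b/\sqrt{|\tau_1|}$ with probability at least $2b/\pi$. So for some $\phi$ there is a set $U$ of $\lceil b|\tau_1|/4\rceil$ indices with $\|x_U\|^2\le2b^3$.

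The matrix $\Lambda(\tau_1)I-\bar P_{\tau_1\tau_1}$ is positive semidefinite and has bounded norm. Its quadratic form at $x-x_U$ is therefore $O(\gamma+b^3)$. Hence
$$\Lambda(\tau_1\setminus U)\ge\Lambda(\tau')-O(\sqrt\gamma+b^3).$$
In particular $|\tau_1\setminus U|>m_0$. The choice of $\tau'$ then forces $\Lambda(\tau_1\setminus U)\le\Lambda(\tau')-b^2/4$, a contradiction for large $p$.

3. (*Small sets*) Let $|U|\le m_1$. By the stopping rule, some unit vector $x$ supported on $\tau_1\setminus U$ has $x^T\bar Px\ge\Lambda(\tau_1)-\gamma^6$. The gap gives $1-\gamma^5\le\langle x,v\rangle^2\le1-\|v_U\|^2$. ∎

### F.2 Construction of the minimizer

Put $B=m_1^{-1/2}$, $\eta=\sigma\sqrt\ell$ and $\zeta=\lambda/\sqrt\theta$. Up to logarithmic factors, $B$ is $p^{-2/7}$, while $\eta$ and $\Lambda_0$ are $p^{-3/14}$. Also $\zeta\asymp1/(\theta\sqrt p)$. So for large $C_2$,
$$\zeta+\frac{\zeta B^2}{\theta\Lambda_0}=o(\gamma^6),\qquad\frac{\zeta\eta^2}{\Lambda_0}=o(\gamma B),\qquad\sqrt\theta B+B\eta=o(\theta).\tag{F.1}$$

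1. (*A chart*) Work on the convex set
$$\mathcal B=\{\alpha=v+x:\ x\in\mathbb R^{\tau_1},\ x\perp v,\ \|x\|\le\gamma\}.$$
Associate to $\alpha$ the unit vector proportional to $\sum_i\alpha_is_i$. Its correlations are $\beta=R\alpha/\sqrt{\alpha^TR\alpha}$. Dots denote derivatives along unit-speed lines in $\mathcal B$. By Lemma D.1(a), $\beta,\dot\beta,\ddot\beta$ have norm $O(1)$.

Let $Q=\|\beta\|^2=\|r\|^2+\alpha^TP\alpha/\alpha^TR\alpha$. Replacing $R$ by $I$ in the denominator changes the first two derivatives of $Q/\Lambda_0$ by $O(\eta)$. Moreover,
$$\frac{\alpha^T\bar P\alpha}{\|\alpha\|^2}=\Lambda(\tau_1)-\frac{x^T(\Lambda(\tau_1)I-\bar P)x}{1+\|x\|^2}.$$
So on $\mathcal B$ the function $Q/\Lambda_0$ has bounded first and second derivatives, and its Hessian is at most $-2\gamma+O(\gamma^2)$. Its gradient at $v$ is $O(\eta)$.

2. (*A concave surrogate*) Choose a smooth function $\chi$ with $\chi(z)=z^2$ for $|z|\le2B$ and
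$$0\le\chi(z)\le\min\{z^2,CB^2\},\qquad|\chi'(z)|\lesssim\min\{|z|,B\},\qquad|\chi''|\lesssim1.$$
Define
$$X=\sum_j(\omega_j-\theta)\chi(\beta_j),\qquad\tilde S=\theta Q+X\ge0,\qquad\tilde\Phi=\frac{2\,\mathbb Eh(\tilde S)}{\theta\Lambda_0}.$$

By Bernstein's inequality, $|X|\le\theta/2$ except with probability $2e^{-c\theta/B^2}$. The same holds conditionally on any one $\omega_j$. This probability is smaller than every power of $1/p$, and all integrands below are polynomially bounded, so we absorb it into the error terms. On the good event $\tilde S\ge1.4\theta$. On $[\theta,\infty)$ we have $1-q\le\zeta$ and $q'\le\zeta/\theta$.

Flipping one $\omega_j$ changes $\tilde S$ by $O(B^2)$, so $|\mathbb E(\omega_j-\theta)q(\tilde S)|\lesssim\zeta B^2$. The first two derivatives of $(\chi(\beta_j))_j$ have bounded $\ell^1$ norm. Hence
$$|\mathbb E\,q(\tilde S)\dot X|+|\mathbb E\,q(\tilde S)\ddot X|\lesssim\zeta B^2.$$
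Also $\mathbb E\dot X^2\lesssim\theta B^2$. Insert these bounds into
$$\theta\Lambda_0\dot{\tilde\Phi}=\mathbb E\,q(\tilde S)(\theta\dot Q+\dot X),\qquad\theta\Lambda_0\ddot{\tilde\Phi}=\mathbb E\,q(\tilde S)(\theta\ddot Q+\ddot X)+\mathbb E\,q'(\tilde S)(\theta\dot Q+\dot X)^2 .$$
The first two derivatives of $\tilde\Phi-Q/\Lambda_0$ are then $O(\zeta+\zeta B^2/(\theta\Lambda_0))=o(\gamma^6)$. So $\tilde\Phi$ is $\gamma$-strongly concave on $\mathcal B$, has bounded Hessian, and satisfies $\|\nabla\tilde\Phi(v)\|\le\gamma^6$.

3. (*Deleting large correlations*) Start with $U_0=\emptyset$. Let $\alpha^t$ maximize $\tilde\Phi$ on $\mathcal B\cap\{\alpha_{U_t}=0\}$, with value $V_t$. If some $i\in\tau_1\setminus U_t$ has $|\beta_i(\alpha^t)|>B$, set $U_{t+1}=U_t\cup\{i\}$. Otherwise stop. We claim that the process stops before step $m_1$.

For $t\le m_1$, the point $(v-v_{U_t})/(1-\|v_{U_t}\|^2)$ is feasible, and by Lemma F.1 it is within $O(\gamma^{5/2})$ of $v$. Step 2 therefore gives
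$$|V_t-\tilde\Phi(v)|\lesssim\gamma^5,\qquad\|\alpha^t-v\|\lesssim\gamma^2.$$
The feasible sets are convex and nested, so strong concavity gives
$$\|\alpha^{t'}-\alpha^t\|^2\le\tfrac2\gamma(V_t-V_{t'})\qquad(t<t'\le m_1).\tag{F.2}$$

An index $i$ deleted at time $t$ satisfies $|\alpha_i^t|\ge B/3$ or $|(\Delta\alpha^t)_i|\ge B/2$. By (F.2), a deletion of the first kind lowers $V_t$ by at least $\gamma B^2/18$. So there are $O(\gamma^4m_1)$ of these.

To count the second kind, split the times into $O(1+\eta^2/B^2)$ consecutive groups, within each of which $V_t$ varies by at most $\gamma B^2/(32\eta^2)$. Let $t_0$ be the first time of a group. By (F.2), $\alpha^t$ stays within $B/(4\eta)$ of $\alpha^{t_0}$ throughout the group. Since $\|\Delta_{\tau_1\tau_1}\|\le\eta$, each deletion of the second kind in the group has $|(\Delta\alpha^{t_0})_i|\ge B/4$. Only $O(\eta^2/B^2)$ indices of $\tau_1$ have this property.

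The total number of deletions is thus $O(\gamma^4m_1)+\tilde O(p^{2/7})<m_1$, which proves the claim. Let $\alpha^*$ be the final point, and let $\tau$ be the set of undeleted indices. Then $|\beta_i(\alpha^*)|\le B$ on $\tau$.

4. (*Back to the true objective*) Let $\mathcal N$ be the closed ball of radius $cB$ about $\alpha^*$ in the affine space $\{\alpha\in\mathbb R^\tau:\langle\alpha,v\rangle=1\}$. It lies in $\mathcal B$. For small $c$, we have $|\beta_i|\le2B$ for all $i\in\tau$ throughout $\mathcal N$. Derivatives are now taken within $\mathcal N$.

At a point of $\mathcal N$, the set $H=\{j:|\beta_j|>2B\}$ is disjoint from $\tau$ and has at most $\|\beta\|^2/(4B^2)\le\ell$ elements. By Lemma D.1(a), $\|\beta_H\|+\|\dot\beta_H\|\lesssim\eta$. Put
$$Z=S-\tilde S=\sum_{j\in H}(\omega_j-\theta)\big(\beta_j^2-\chi(\beta_j)\big).$$
Then $Z\ge-O(\theta\eta^2)$, so $S\ge\theta$ on the good event. Also $\mathbb E\dot Z=0$ and $\mathbb E|\dot Z|\lesssim\theta\eta^2$. With $\Phi=2F/(\theta\Lambda_0)$,
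$$\theta\Lambda_0(\dot\Phi-\dot{\tilde\Phi})=\mathbb E\big[(q(S)-q(\tilde S))(\theta\dot Q+\dot X)\big]+\mathbb E\big[(q(S)-1)\dot Z\big].$$

The second term is $O(\zeta\theta\eta^2)$. For the first, condition on $\omega_j$ with $j\in H$. By (F.1),
$$\mathbb E\big[|\theta\dot Q+\dot X|\ \big|\ \omega_j\big]\lesssim\theta\Lambda_0+\sqrt\theta B+B\eta\lesssim\theta.$$
So the first term is at most a constant times
$$\frac\zeta\theta\sum_{j\in H}\beta_j^2\;\mathbb E|\omega_j-\theta|\cdot\theta\ \lesssim\ \zeta\theta\eta^2.$$

By (F.1) and Lemma 4.1, the gradient of $2\Psi/(\theta\Lambda_0)-\tilde\Phi$ is $o(\gamma B)$ on $\mathcal N$. On the boundary of $\mathcal N$, strong concavity gives $\tilde\Phi\le\tilde\Phi(\alpha^*)-\gamma c^2B^2/2$. Hence $\Psi$ is strictly smaller on the boundary than at $\alpha^*$, and it attains its maximum over $\mathcal N$ in the interior.

The chart is a local diffeomorphism into $\mathcal S_\tau\cap\mathbb S$, so this maximum is a subspace minimizer of $\varphi_\rho$, with $|\tau|\le\ell\le k$. All its correlations are $O(B+\eta)=\tilde O(p^{-3/14})$, which is at most $p^{-1/5}$ for large $p$. ∎
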